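\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TB}{T_{\mathrm{BILT}}}
\newcommand{\tauB}{\tau_{\mathrm{BILT}}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bO}{\boldsymbol{O}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
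\newcommand{\bDelta}{\boldsymbol{\Delta}}

\title{An Elementary Proof of Asymptotic Normality for the\\
Block-Independent Likelihood Ratio Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Block Independent Likelihood Ratio Test (BILT) compares two
high-dimensional normal means by adding up log-likelihood ratios over blocks of
coordinates. Shin, Seo, Lee and Lim showed that its null distribution is
asymptotically normal when the sample size is fixed and the dimension grows. Their
proof combines a series of integral calculations with Ibragimov's central limit
theorem for strongly mixing sequences. We give a short proof that uses neither. A
beta moment generating function supplies all the moments, and one telescoping
identity, applied twice, supplies the normal limit. There is no truncation, Bernstein
blocking or martingale approximation, and stationarity is not needed. We also show
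that the block statistics are nonnegatively correlated, so the limiting variance is
always positive, a point that the original proof does not address. The same estimate
gives the asymptotic power under local alternatives.
\end{abstract}

\section{Introduction}\label{sec_1}

This paper concerns the comparison of two normal mean vectors whose dimension is large
relative to the number of observations. The data are two independent samples
\begin{equation*}
    \bX_1,\ldots,\bX_{n_1} \overset{\mathrm{i.i.d.}}{\sim} N_p(\bmu_1,\bSigma),
    \qquad
    \bY_1,\ldots,\bY_{n_2} \overset{\mathrm{i.i.d.}}{\sim} N_p(\bmu_2,\bSigma),
\end{equation*}
of total size $N=n_1+n_2$, and the hypotheses are
\begin{equation*}
    H_0:\bmu_1=\bmu_2 \quad\text{vs.}\quad H_1:\bmu_1\neq\bmu_2 .
\end{equation*}

The $T^2$ statistic of \citet{hotelling1931} requires $p\le N-2$. For larger $p$,
\citet{hu2019} added up the log-likelihood ratios of the individual coordinates, and
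\citet{shin2026} did the same with blocks of $b$ coordinates, obtaining the Block
Independent Likelihood Ratio Test (BILT). The main theorem of \citet{shin2026} says
that the BILT statistic is asymptotically normal under $H_0$, for fixed $N$ and
$p\to\infty$, when the block statistics are stationary and mix sufficiently fast.
Their proof evaluates two moments by integration against the $F$ density, bounds a
moment of order $2+\delta$ by splitting a further integral, and then invokes the
central limit theorem of \citet{ibragimov1962}, in the form of Corollary~5.1 of
\citet{hall1980}.

All the work on dependence is contained in that last theorem, for which several
methods are known. The classical one divides the sum into long and short Bernstein
blocks. \citet{hall1980} use martingale approximation and a martingale central limit
theorem. \citet{bolthausen1982} gave a short proof by Stein's method, which involves
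truncation, a neighborhood of growing radius and a sum of fourth-order covariances.
Versions of Lindeberg's method were developed by \citet{rio1997} and
\citet{neumann2013}, and nested expansions of characteristic functions by
\citet{tikhomirov1980}.

Our argument is closest to Rio's, from which we take the idea of telescoping a
covariance along the partial sums. We apply it to a compensated exponential, a device
familiar from martingale theory, and choose the compensator so that a single type of
remainder is left to estimate. The contributions are the following.

\begin{itemize}
    \item We prove the theorem of \citet{shin2026} without appeal to any central limit
    theorem. Beyond elementary analysis and linear algebra, we use only the
    distribution of Hotelling's statistic, Hoeffding's covariance identity and
    L\'evy's continuity theorem. The treatment of dependence takes about a page and has
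    no auxiliary parameter to tune.

    \item We show that the limiting variance is at least the variance of one block
    statistic. Its positivity is needed for the statement of the theorem, but is
    neither assumed nor verified by \citet{shin2026}.

    \item The proof does not use stationarity and covers every $N\ge b+2$. Its error
    bound is uniform over triangular arrays, so it also yields the asymptotic power.
\end{itemize}

\noindent\textbf{Outline.} Section~\ref{sec_2} recalls BILT and the theorem to be
proved. Section~\ref{sec_3} states two lemmas and their consequences, and
Section~\ref{sec_4} concludes. Appendices~\ref{Appendix_A}--\ref{Appendix_C} contain
the complete proof of asymptotic normality. Appendix~\ref{Appendix_D}, which is not
needed for that proof, deals with power.

\section{Preliminary}\label{sec_2}

We first recall the setting of \citet{shin2026}. Fix $b\ge1$, let $p=Kb$, and divide
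the coordinates into $K$ consecutive blocks of size $b$. The subscript $k$ marks the
part of a vector that belongs to block $k$. We write $\bSigma_{jk}$ for the
corresponding submatrices of $\bSigma$, with each $\bSigma_{kk}$ nonsingular, and
$\bS_k$ for the pooled sample covariance matrix of block $k$, with divisor $N-2$. For
$N\ge b+2$, the BILT statistic is $\TB=\sum_{k=1}^K U_{N,k}$, where
\begin{equation*}
    U_{N,k}=N\log\left(1+\frac{A_{N,k}}{N-2}\right),
    \qquad
    A_{N,k}=\frac{n_1n_2}{N}
    (\bar{\bX}_k-\bar{\bY}_k)^\top\bS_k^{-1}(\bar{\bX}_k-\bar{\bY}_k).
\end{equation*}
The law of the Hotelling statistic $A_{N,k}$ is classical
\citep[Theorem~5.2.2]{anderson2003}:
\begin{equation}\label{eqn:hotelling}
    \frac{A_{N,k}}{N-2}\overset{d}{=}\frac{Q}{Q'},
    \qquad Q\sim\chi^2_b(\Delta_k)\ \text{ and }\ Q'\sim\chi^2_{N-b-1}
    \ \text{ independent},
\end{equation}
where the noncentrality
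$\Delta_k=(n_1n_2/N)(\bmu_{1k}-\bmu_{2k})^\top\bSigma_{kk}^{-1}(\bmu_{1k}-\bmu_{2k})$
vanishes under $H_0$.

For $\sigma$-fields $\mathcal F$ and $\mathcal G$, put
$\alpha(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,\,B\in\mathcal G}
|\Prob(A\cap B)-\Prob(A)\Prob(B)|$. The mixing coefficients of the block statistics are
\begin{equation*}
    \alpha(r)=\sup_{K}\ \sup_{1\le j\le K-r}
    \alpha\bigl(\sigma(U_{N,1},\ldots,U_{N,j}),\,
    \sigma(U_{N,j+r},\ldots,U_{N,K})\bigr).
\end{equation*}
Apart from stationarity, \citet{shin2026} make two assumptions, the first of which
follows from the second:
\begin{itemize}
    \item[(C1$'$)] $\alpha(r)\to0$ as $r\to\infty$.
    \item[(C2$'$)] There is a $\delta>0$ with
    $\sum_{r\ge1}\alpha(r)^{\delta/(2+\delta)}<\infty$, and at every lag $l\ge0$ the
    average covariance has a limit
    \begin{equation*}
        \gamma(l)=\lim_{K\to\infty}\frac1{K-l}\sum_{k=1}^{K-l}\Cov(U_{N,k},U_{N,k+l}).
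    \end{equation*}
\end{itemize}
With $\Psi=\Gamma'/\Gamma$ and $D_b(x)=\Psi((x+1)/2)-\Psi((x-b+1)/2)$, their result
reads as follows.

\begin{theorem}[Theorem~3 in \citet{shin2026}]\label{thm1}
Let $b$ and $N\ge b+3$ be fixed. If $H_0$ holds and $\{U_{N,k}\}$ is stationary and
satisfies \textup{(C1$'$)} and \textup{(C2$'$)}, then
\begin{equation}\label{eqn:clt}
    \frac{\TB-KND_b(N-2)}{\tauB\sqrt K}\overset{d}{\to}N(0,1)
    \quad\text{as}\quad p\to\infty,
\end{equation}
where $\tauB^2=-2N^2D_b'(N-2)+2\sum_{l\ge1}\gamma(l)$.
\end{theorem}

Below, $\|V\|_m=(\Expect|V|^m)^{1/m}$ and $\mathrm i=\sqrt{-1}$. Covariances of complex
variables are bilinear, that is, $\Cov(V,W)=\Expect[VW]-\Expect[V]\Expect[W]$.

\section{Method}\label{sec_3}

\subsection{Block statistics}

The normality of the data enters the proof of \eqref{eqn:clt} only through
Lemma~\ref{lemma1}, which is proved in Appendix~\ref{Appendix_A}.

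\begin{lemma}\label{lemma1}
Suppose that $H_0$ holds and $N\ge b+2$.
\begin{itemize}
    \item[\textup{(a)}] The $U_{N,k}$ have a common law, which depends only on $N$ and
    $b$ and has moments of all orders. Its mean is $ND_b(N-2)$ and its variance is
    $-2N^2D_b'(N-2)>0$.
    \item[\textup{(b)}] $\Cov(U_{N,j},U_{N,k})\ge0$ for all $j$ and $k$.
\end{itemize}
\end{lemma}

The two formulas in (a) are those of \citet{shin2026}. We read them off the beta law of
the likelihood ratio, whose moments go back to \citet{wilks1932}. Part (b) combines the
canonical correlations of \citet{hotelling1936} with the standard fact that
conditionally i.i.d.\ variables are nonnegatively correlated.

\subsection{Asymptotic normality}

The next lemma takes the place of Ibragimov's theorem. Its proof is in
Appendix~\ref{Appendix_B}.

\begin{lemma}\label{lemma2}
Let $\delta>0$, and let $\xi_1,\ldots,\xi_K$ be real random variables with mean zero and
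$\|\xi_k\|_{4+2\delta}\le M$. Suppose that $(a_r)_{r\ge1}$ is a nonnegative summable
sequence such that
\begin{equation*}
    \alpha\bigl(\sigma(\xi_1,\ldots,\xi_j),\,\sigma(\xi_k,\ldots,\xi_K)\bigr)
    ^{\delta/(2+\delta)}\le a_{k-j}\qquad\text{for all } j<k .
\end{equation*}
Put $h=K^{-1/2}$ and $Z=h\sum_{k=1}^K\xi_k$. Then, for every real $t$,
\begin{equation}\label{eqn:cf}
    \left|\Expect[e^{\mathrm itZ}]-e^{-t^2\Var(Z)/2}\right|
    \le C\Bigl(h+\sum_{r\ge1}\min(a_r,h)\Bigr),
\end{equation}
where $C$ depends only on $t$, $\delta$, $M$ and $\sum_r a_r$.
\end{lemma}

By dominated convergence, the right-hand side of \eqref{eqn:cf} tends to zero as
$K\to\infty$. The two lemmas therefore give Theorem~\ref{thm2}, which contains
Theorem~\ref{thm1}; see Appendix~\ref{Appendix_C}.

\begin{theorem}\label{thm2}
Let $b$ and $N\ge b+2$ be fixed, and suppose that $H_0$ and \textup{(C2$'$)} hold. Then
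\begin{equation*}
    0<-2N^2D_b'(N-2)\le\tauB^2<\infty,
\end{equation*}
and the convergence \eqref{eqn:clt} holds.
\end{theorem}

\begin{remark}
To prove Lemma~\ref{lemma2}, we factor $\exp\{\mathrm iZ+\Var(Z)/2\}$ into $K$ terms and
assign each covariance $\Cov(\xi_j,\xi_k)$, $j<k$, to the factor with the
\emph{earlier} index $j$. Rio's method works with increments of the variance of the
partial sums, which assign it to the later index $k$. The partial sums at times $j$ and
$k$ must then be compared; see the second sum in equation~(17) of the detailed account
by \citet{leborgne2003}. With our choice that comparison does not arise. The product
form also removes the auxiliary Gaussian variables and the separate treatment of the
squares $\xi_k^2$.
\end{remark}

\begin{remark}
Lemma~\ref{lemma2} asks for $4+2\delta$ moments, whereas $2+\delta$ are known to
suffice for the central limit theorem, even without stationarity
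\citep{herrndorf1984}. The point of the lemma is its proof. The extra moments make
truncation unnecessary, and by Lemma~\ref{lemma1}(a) they cost nothing for BILT.
\end{remark}

\subsection{Asymptotic power}

Since the constant in \eqref{eqn:cf} is uniform, $N$ may grow with $K$. Let $\Phi$ be
the standard normal distribution function and $z_q=\Phi^{-1}(1-q)$, $0<q<1$. The
following consequence of Lemma~\ref{lemma2} is proved in Appendix~\ref{Appendix_D}.

\begin{theorem}\label{thm3}
Fix $b$, and consider a sequence of models with $N,K\to\infty$ and $\max_k\Delta_k$
bounded. Suppose that $\sum_r\alpha(r)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$,
the supremum in $\alpha(r)$ being taken over all these models. Suppose also that
$\tau^2=\Var(\TB)/K$ is bounded away from zero and that an estimator $\hat\tau$
satisfies $\hat\tau/\tau\to1$ in probability. Then
\begin{equation*}
    \Prob\left\{\TB-KND_b(N-2)>z_q\hat\tau\sqrt K\right\}
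    =1-\Phi\left(z_q-\frac{\sum_{k=1}^K\Delta_k}{\tau\sqrt K}\right)+o(1).
\end{equation*}
\end{theorem}

This is the counterpart of Theorem~4 of \citet{shin2026}, in which the sum is printed as
$\bDelta^\top\bDelta$ with $\bDelta=(\Delta_1,\ldots,\Delta_K)^\top$. That appears to be
a slip of notation, since their own calculation of the block means leads to
$\sum_k\Delta_k$. Their assumption $K=o(N^2)$ is not needed when the statistic is
centered at its exact null mean.

\section{Conclusion}\label{sec_4}

The null limit of BILT rests on three elementary facts: each block likelihood ratio is
a power of a beta variable, any two block statistics are nonnegatively correlated, and
a product telescopes. Dropping stationarity has a practical benefit. For example, the
simulations of \citet{shin2026} include a block-diagonal $\bSigma$ with identical
$4\times4$ blocks, analyzed with $b=2$. The law of $\{U_{N,k}\}$ is then invariant under
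shifts by two and $\alpha(r)=0$ for $r\ge2$, which is enough for Theorem~\ref{thm2}. We
have not addressed the estimation of $\tauB^2$, although Lemma~\ref{lemma1}(b) provides
a known lower bound that could be imposed on any estimator under $H_0$.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proof of Lemma~\ref{lemma1}}\label{Appendix_A}

\begin{proof}[Proof of Lemma~\ref{lemma1}]
(a) Let $\nu=(N-b-1)/2>0$. By \eqref{eqn:hotelling},
$e^{-U_{N,k}/N}\overset{d}{=}Q'/(Q+Q')\sim\mathrm{Beta}(\nu,b/2)$. Hence, for $s<\nu/N$,
\begin{equation}\label{eqn:mgf}
    \Expect[e^{sU_{N,k}}]
    =\frac{\Gamma(\nu-Ns)\,\Gamma(\nu+b/2)}{\Gamma(\nu+b/2-Ns)\,\Gamma(\nu)} .
\end{equation}
This is finite near $s=0$, so all moments exist. The first two derivatives of its
logarithm at zero are
\begin{equation*}
    N\{\Psi(\nu+b/2)-\Psi(\nu)\}=ND_b(N-2),
    \qquad
    N^2\{\Psi'(\nu)-\Psi'(\nu+b/2)\}=-2N^2D_b'(N-2).
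\end{equation*}
These are the mean and the variance. The variance is positive because a beta variable
is not constant.

(b) Let $j\ne k$, and let $\bZ_k$ be the $N\times b$ data matrix of block $k$, with the
common mean subtracted from each row. Then $U_{N,k}=f(\bZ_k)$ for a function $f$ that is
the same for every block and satisfies $f(\bZ\bB)=f(\bZ)$ for nonsingular $\bB$. Take a
singular value decomposition
\begin{equation*}
    \bSigma_{jj}^{-1/2}\bSigma_{jk}\bSigma_{kk}^{-1/2}=\bO_j\bLambda\bO_k^\top,
\end{equation*}
and set $\bB_j=\bSigma_{jj}^{-1/2}\bO_j$ and $\bB_k=\bSigma_{kk}^{-1/2}\bO_k$.
Corresponding rows of $\bZ_j\bB_j$ and $\bZ_k\bB_k$ have covariance $\bI_b$ and
cross-covariance $\bLambda$. The entries of the diagonal matrix $\bLambda$ are thus
correlations, and lie in $[0,1]$. Comparing covariances gives
\begin{equation*}
    (\bZ_j\bB_j,\ \bZ_k\bB_k)\overset{d}{=}(\bG+\bH,\ \bG+\bH'),
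\end{equation*}
where $\bG$, $\bH$ and $\bH'$ are independent and have i.i.d.\ centered normal rows with
covariances $\bLambda$, $\bI_b-\bLambda$ and $\bI_b-\bLambda$. Given $\bG$, the variables
$f(\bG+\bH)$ and $f(\bG+\bH')$ are i.i.d., so
\begin{equation*}
    \Cov(U_{N,j},U_{N,k})=\Var\bigl(\Expect[f(\bG+\bH)\mid\bG]\bigr)\ge0 . \qedhere
\end{equation*}
\end{proof}

\section{Proof of Lemma~\ref{lemma2}}\label{Appendix_B}

Mixing is used only through the covariance inequality of \citet{davydov1968}. For
completeness we include a proof, by the method of \citet{rio1993}.

\begin{lemma}\label{lemmaB1}
Let $m=2+\delta$ and $\theta=\delta/(2+\delta)$. For complex random variables $V$ and $W$
in $L^m$ with $\alpha(\sigma(V),\sigma(W))\le\alpha$,
\begin{equation*}
    |\Cov(V,W)|\le(16/\theta)\,\alpha^\theta\,\|V\|_m\|W\|_m .
\end{equation*}
\end{lemma}

\begin{proof}
By scaling and taking real and imaginary parts, it is enough to prove the bound
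$4\alpha^\theta/\theta$ for real $V$ and $W$ of norm one. Hoeffding's identity
\citep[Lemma~2]{lehmann1966} states that, for square-integrable real variables,
\begin{equation*}
    \Cov(V,W)=\iint_{\mathbb R^2}
    \bigl\{\Prob(V\le x,W\le y)-\Prob(V\le x)\Prob(W\le y)\bigr\}\,dx\,dy .
\end{equation*}
The modulus of the integrand is bounded by $\alpha$, and also by the probability of
either event or of its complement. By Markov's inequality it is at most
$\min(\alpha,|x|^{-m},|y|^{-m})$. This minimum exceeds $u\in(0,\alpha)$ on a square of
area $4u^{-2/m}$, so its integral is
$\int_0^\alpha4u^{-2/m}\,du=4\alpha^\theta/\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma2}]
Replacing $\xi_k$ by $t\xi_k$, we may take $t=1$. All implied constants depend only on
$\delta$, $M$ and $\sum_ra_r$. Let $c_{jk}=\Expect[\xi_j\xi_k]$, so that
$c_{jk}=O(a_{k-j})$ for $j<k$ by Lemma~\ref{lemmaB1}. Define
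\begin{equation*}
    v_j=\frac{c_{jj}}2+\sum_{k>j}c_{jk},
    \qquad
    d_j=e^{\mathrm ih\xi_j+h^2v_j}-1,
    \qquad
    P_k=\prod_{j\le k}(1+d_j),\quad P_0=1 .
\end{equation*}
Then $P_K=e^{\mathrm iZ+\Var(Z)/2}$, so the left-hand side of \eqref{eqn:cf} is at most
$|\Expect[P_K]-1|$. Since $v_j=O(1)$ and $Kh^2=1$, all the $|P_k|$ are bounded by a
constant. For complex $z$ with bounded real part, the Taylor remainder of $e^z$ after
$n$ terms is $O(|z|^n)$. Taking $n=1,2,3$ gives
\begin{equation}\label{eqn:taylor}
    \|d_j\|_{2+\delta}=O(h),
    \qquad
    \|d_j-\mathrm ih\xi_j\|_2=O(h^2),
    \qquad
    \Expect[d_j]=h^2\sum_{k>j}c_{jk}+O(h^3).
\end{equation}
Because $P_j-P_{j-1}=P_{j-1}d_j$, every integrable $W$ satisfies the telescoping identity
\begin{equation}\label{eqn:telescope}
    \Cov(P_{k-1},W)=\sum_{j<k}\Cov(P_{j-1}d_j,W).
\end{equation}

We apply \eqref{eqn:telescope} first with $W=d_k$:
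\begin{equation*}
    \Expect[P_K]-1=\sum_k\Expect[P_{k-1}d_k]
    =\sum_j\Expect[P_{j-1}]\,\Expect[d_j]+\sum_{j<k}\Cov(P_{j-1}d_j,d_k).
\end{equation*}
Inserting the value of $\Expect[d_j]$ from \eqref{eqn:taylor}, we obtain
\begin{equation}\label{eqn:expansion}
    \Expect[P_K]-1=O(h)+\sum_{j<k}R_{jk},
    \qquad
    R_{jk}=h^2c_{jk}\,\Expect[P_{j-1}]+\Cov(P_{j-1}d_j,d_k).
\end{equation}

We bound $R_{jk}$ in two ways. The variable $P_{j-1}d_j$ is a function of
$\xi_1,\ldots,\xi_j$ with $L^{2+\delta}$ norm $O(h)$. Lemma~\ref{lemmaB1} therefore shows
that both terms of $R_{jk}$ are $O(h^2a_{k-j})$.

Alternatively, replace $d_j$ and $d_k$ by $\mathrm ih\xi_j$ and $\mathrm ih\xi_k$. By
\eqref{eqn:taylor}, the Cauchy--Schwarz inequality and $\Expect[\xi_k]=0$, the second
term of $R_{jk}$ equals $-h^2\Expect[P_{j-1}\xi_j\xi_k]+O(h^3)$. Thus
\begin{equation*}
    R_{jk}=-h^2\,\Cov(P_{j-1},\xi_j\xi_k)+O(h^3).
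\end{equation*}
The product $\xi_j\xi_k$ is a function of $\xi_j,\ldots,\xi_K$ with
$\|\xi_j\xi_k\|_{2+\delta}\le M^2$. A second application of \eqref{eqn:telescope},
followed by Lemma~\ref{lemmaB1}, gives
\begin{equation*}
    \Cov(P_{j-1},\xi_j\xi_k)=\sum_{l<j}\Cov(P_{l-1}d_l,\xi_j\xi_k)
    =\sum_{l<j}O(ha_{j-l})=O(h),
\end{equation*}
and so $R_{jk}=O(h^3)$.

Together, the two bounds give $R_{jk}=O(h^2\min(a_{k-j},h))$. There are at most
$K=h^{-2}$ pairs $j<k$ with any given difference, so \eqref{eqn:cf} follows from
\eqref{eqn:expansion}.
\end{proof}

\section{Proof of Theorem~\ref{thm2}}\label{Appendix_C}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Take $\xi_k=U_{N,k}-ND_b(N-2)$ and $a_r=\alpha(r)^{\delta/(2+\delta)}$. By
Lemma~\ref{lemma1}(a) and (C2$'$), the hypotheses of Lemma~\ref{lemma2} hold with $M$
independent of $K$. Here $Z=\{\TB-KND_b(N-2)\}/\sqrt K$, and
\begin{equation*}
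    \Var(Z)=-2N^2D_b'(N-2)
    +2\sum_{l=1}^{K-1}\left\{\frac1K\sum_{k=1}^{K-l}\Cov(U_{N,k},U_{N,k+l})\right\}.
\end{equation*}
The term in braces is $O(a_l)$ uniformly in $K$ by Lemma~\ref{lemmaB1}, is nonnegative
by Lemma~\ref{lemma1}(b), and tends to $\gamma(l)$ by (C2$'$). Dominated convergence
gives $\Var(Z)\to\tauB^2$, with $0<-2N^2D_b'(N-2)\le\tauB^2<\infty$. By \eqref{eqn:cf},
$\Expect[e^{\mathrm itZ}]\to e^{-t^2\tauB^2/2}$ for every $t$, and L\'evy's continuity
theorem yields \eqref{eqn:clt}.
\end{proof}

\section{Proof of Theorem~\ref{thm3}}\label{Appendix_D}

\begin{proof}[Proof of Theorem~\ref{thm3}]
By \eqref{eqn:hotelling}, $U_{N,k}$ has the law of $U=N\log(1+Q/Q')$, and
$0\le U\le Q\cdot N/Q'$. The factors $Q$ and $N/Q'$ are independent, and their moments
of order $4+2\delta$ are uniformly bounded for large $N$. Lemma~\ref{lemma2}, applied to
$\xi_k=(U_{N,k}-\Expect[U_{N,k}])/\tau$, shows that
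\begin{equation*}
    Z=\frac{\TB-\Expect[\TB]}{\tau\sqrt K}\overset{d}{\to}N(0,1).
\end{equation*}

To find the mean, represent $Q$ as a $\chi^2_{b+2J}$ variable, where $J$ is Poisson with
mean $\Delta_k/2$. Given $J$, formula \eqref{eqn:mgf} holds for $U$ with the same $\nu$
and with $b/2+J$ in place of $b/2$. Since $\Psi(x+1)=\Psi(x)+1/x$,
\begin{equation*}
    \Expect[U\mid J]-ND_b(N-2)=\sum_{j=0}^{J-1}\frac{2N}{N-1+2j}=2J+O(J^2/N).
\end{equation*}
As $\Expect[J^2]=O(\Delta_k)$, we get
$\Expect[U_{N,k}]-ND_b(N-2)=\Delta_k\{1+O(1/N)\}$, uniformly in $k$.

Put $\eta=\sum_k\Delta_k/(\tau\sqrt K)$. The event in the theorem can now be written as
\begin{equation*}
    Z-z_q(\hat\tau/\tau-1)>z_q-(1+\varepsilon)\eta,
\end{equation*}
with a deterministic $\varepsilon=O(1/N)$. By Slutsky's theorem the distribution function
of the left-hand side converges to $\Phi$, and it does so uniformly because $\Phi$ is
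continuous. Finally,
\begin{equation*}
    \bigl|\Phi(z_q-(1+\varepsilon)\eta)-\Phi(z_q-\eta)\bigr|
    \le|\log(1+\varepsilon)|\,\sup_{x\ge0}\,x\,\Phi'(z_q-x)\to0 . \qedhere
\end{equation*}
\end{proof}

\end{document}
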